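# The Price of the Physics-Informed Loss in Operator Learning for Hamilton–Jacobi–Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Kim map terminal functions to value functions with a deep operator network (DeepONet) trained on the residual of a semi-discrete policy iteration. Their analysis assumes that this residual can be made small. We ask how many trunk functions this costs once the policy has settled. Suppose that a family of terminal functions on $\mathbb R^d$ with $m\le d+1$ parameters moves a shock nondegenerately. We prove that error and root-mean-square residual $\varepsilon$ require order $\varepsilon^{-m}$ trunk functions. A lookup table attains this bound, whereas the error alone needs polynomially fewer functions. Uniform residual bounds meet a second obstruction, caused by the continuity of the branch net. In a one-parameter problem with difference step $h$ and tolerance of order $\sqrt h$, the error needs $O(h^{-1/3})$ trunk functions, the mean residual needs order $h^{-1/2}$, and the uniform residual needs order $h^{-1}$ up to logarithms.

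## 1. Introduction

The value function of a deterministic control problem is the viscosity solution of a Hamilton–Jacobi–Bellman (HJB) equation [1]. Even for smooth data, its gradient can jump where two optimal trajectories have the same cost. Such a shock moves when the terminal function changes, so a solver for many terminal functions must represent it in many positions.

Operator learning provides such solvers. A DeepONet [2] combines $p$ fixed trunk functions, with coefficients computed by a branch net. Its physics-informed version [3] is trained on the residual of the equation. Lee and Kim [4] coupled this architecture with the semi-discrete policy iteration of Tang, Tran and Zhang [5]. Later work has bounded errors in terms of residuals for related methods [6–9]. These estimates are useful to the extent that the architecture can make the residual small.

The lower bounds known to us concern the approximation error or the fit to data [10–14]. The closest is that of Lanthaler, Molinaro, Hadorn and Mishra [11]: an $L^1$ error $\varepsilon$ for the one-dimensional Burgers equation requires $p\gtrsim\varepsilon^{-1}$. We know of no lower bound in terms of the HJB residual.

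In this paper we ask whether a small residual requires a larger network than a small error. Theorem 3 gives the trade-off
$$p\ \ge\ c\,\varepsilon^{1-k}\delta^{-1}$$
between the error $\varepsilon$ and the mean residual $\delta\ge\varepsilon$. Here $k\le d+1$ counts the independent ways in which the family moves a shock. The bound is sharp at $\delta=\varepsilon$ and needs no strict concavity of the Hamiltonian. Theorem 4 concerns the uniform bounds assumed in [4]. It shows that continuity of the branch net can square the required size, up to logarithms.

We borrow several tools. Rank bounds by trace duality are familiar from complexity theory [15, 16]. The rank condition in Definition 1, and its reduction to Hörmander's theorem [17], come from the theory of Radon transforms [18, Ch. XI]. We also use an $L^1$ argument in the spirit of [19], a commutator estimate as in [20], a discrete Oleinik estimate as in [21], and the uniformization of the scheme used in [6].

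### 1.1. Organization of paper

Section 2 fixes the setting. Section 3 treats the mean residual and then the uniform residual. Section 4 gives examples, and Section 5 states what remains open.

### 1.2. Notations

- We write $z=(t,x)\in\mathbb R^{D}$ with $D=d+1$. We fix a box $Q=[0,T]\times[-R,R]^d$ and the parameter set $A=[-1,1]^m$.
- For $h\in(0,1)$,
$$\nabla_i^hv=\frac{v(x+he_i)-v(x-he_i)}{2h},\qquad \Delta^hv=\sum_{i}\frac{v(x+he_i)-2v(x)+v(x-he_i)}{h^2}.$$
- For a kernel $\kappa$ on $\mathbb R^D$, we set $\kappa_\ell=\ell^{-D}\kappa(\cdot/\ell)$.
- Constants $c,C>0$ may depend on the problem and on the family of terminal functions. They do not depend on $h$, the tolerances or the network.

## 2. Preliminary

### 2.1. Optimal control and Hamilton–Jacobi–Bellman equation

Consider dynamics $f(t,x,u)$, a running cost $L(t,x,u)$, a compact control set $U$, and terminal functions $g_a$, $a\in A$. We always assume the following.

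**(A1)** The functions $f$ and $L$ are bounded and Lipschitz, the map $(a,x)\mapsto g_a(x)$ is Lipschitz, and $N\ge\max\{1,\|f\|_\infty/2\}$ is fixed.

The value function $V_a$ solves
$$\partial_tV_a+H(z,D_xV_a)=0,\qquad V_a(T,\cdot)=g_a,\tag{2.1}$$
where $H(z,q)=\min_{u\in U}\{q\cdot f(z,u)+L(z,u)\}$ is concave and Lipschitz in $q$.

**Definition 1.** The family has a *shock of rank $k\ge1$* if, near an interior point $(a_0,z_0)$ of $A\times Q$,
$$V_a(z)=\min\{\phi^+(a,z),\phi^-(a,z)\}$$
with smooth $\phi^\pm$, the function $\Phi=\phi^+-\phi^-$ vanishes at $(a_0,z_0)$, and the following hold.

1. With $q^\pm=D_x\phi^\pm(a_0,z_0)$, the derivative $D_qH$ exists and is Lipschitz near $(z_0,q^\pm)$, and the velocities $b_0^\pm=D_qH(z_0,q^\pm)$ are different.
2. The matrix $\begin{pmatrix}0&D_z\Phi\\ D_a\Phi&D_aD_z\Phi\end{pmatrix}$ has rank $k+1$ at $(a_0,z_0)$.

Necessarily $k\le\min\{m,d+1\}$. For $m=1$, the second condition says that the shock moves with $a$.

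### 2.2. Semi-discrete iterative scheme

The residual of the semi-discrete HJB equation is
$$F_h[v]=\partial_tv+H(z,\nabla^hv)+Nh\Delta^hv=\partial_tv+\nu(\mathcal Sv-v),\tag{2.2}$$
where $\nu=2dN/h$ and
$$\mathcal Sv=\min_{u\in U}\Big\{\frac{L(z,u)}{\nu}+\sum_{i,\pm}\frac{N\pm f_i(z,u)/2}{2dN}\,v(t,x\pm he_i)\Big\}.$$
The weights are nonnegative and sum to one. Hence the comparison principle holds for functions of at most linear growth. Let $V_a^h$ solve $F_h[V_a^h]=0$ with terminal value $g_a$. We sometimes assume

**(A2)** $\sup_a\|V_a^h-V_a\|_\infty\le C\sqrt h$.

This holds for bounded data when the minimizer in $H$ is unique and Lipschitz [5, Theorem 3.3].

The algorithm of [4] trains $v_n$ on the linear equation obtained by freezing a policy $u_n$. It then takes $u_{n+1}$ to be the minimizer in $H(z,\nabla^hv_n)$. Assumption (A3) of [4] bounds the linear residual by $\epsilon_{1,n}$ and the terminal mismatch by $\epsilon_{2,n}$, uniformly in the point and in the terminal function. Consequently,
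$$|F_h[v_n]|\le\epsilon_{1,n}+\gamma_n,\qquad \gamma_n:=\sup_{a,z}\big[L(z,u_n)+f(z,u_n)\cdot\nabla^hv_n-H(z,\nabla^hv_n)\big].\tag{2.3}$$
The gap $\gamma_n$ is at most $2\|f\|_\infty\|\nabla^h(v_n-v_{n-1})\|_\infty$, so it is small once the iteration has settled.

### 2.3. Physics-informed DeepONet

An *operator of size $p$* is a function
$$v_a(z)=\sum_{i=1}^p\mathsf B_i(a)\,\mathsf T_i(z).$$
Here the $\mathsf B_i$ are bounded and measurable, $\mathsf T_i$ and $\partial_t\mathsf T_i$ are continuous, and $\mathsf T_i$ grows at most linearly. We call the operator *continuous* if the $\mathsf B_i$ are continuous, as they are for a branch net with continuous activations. We count only $p$, so our lower bounds hold for any depth and any number of sensors.

Using normalized Lebesgue measure on $A\times Q$, we define
$$\mathcal E(v)=\sup_a\|v_a-V_a\|_{L^\infty(Q)},\qquad \mathcal R_j(v)=\|F_h[v_a](z)\|_{L^j(A\times Q)}\quad(j=1,2),$$
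$$\mathcal R_\infty(v)=\sup_a\max\big\{\|F_h[v_a]\|_\infty,\ \|v_a(T,\cdot)-g_a\|_\infty\big\}.$$
The last norms are taken over the whole space, as in [4]. Note that $\mathcal R_1\le\mathcal R_2$.

We use two classical theorems.

**Theorem 1** (Hörmander [17]; see [18, Ch. IX]). *Let $\chi\in C_c^\infty(\mathbb R^n\times\mathbb R^n)$, and let $\Psi$ be smooth and real with $\det D_XD_Y\Psi\ne0$ on $\operatorname{supp}\chi$. The operator with kernel $\chi e^{i\Psi/\ell}$ has norm at most $C\ell^{n/2}$ on $L^2$. The constant is locally uniform for smooth families of $(\chi,\Psi)$.*

**Theorem 2** (Kashin [22]; see [23, Ch. VII]). *For each $\eta\in(0,1)$ there is a space $Y\subset C[-1,1]$ of dimension at most $C\eta^{-2/3}$ that approximates every concave $1$-Lipschitz function uniformly within $\eta$.*

Theorem 2 is the width estimate $d_n(W_1^2,C)\le Cn^{-3/2}$. If the concave function depends continuously on $z$, a partition of unity gives approximants within $2\eta$ that depend smoothly on $z$.

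Finally, if a matrix or an $L^2$ kernel $M$ has rank at most $p$, its singular value decomposition gives
$$|\langle M,\mathcal K\rangle|\le\sqrt p\,\|M\|_2\,\|\mathcal K\|_{\rm op}.\tag{2.4}$$

## 3. Main Results and Methodology

### 3.1. The mean residual

Assume that the family has a shock of rank $k$. The idea is that a small residual prevents the error from oscillating in the direction normal to the shock. At those frequencies the trunk must reproduce the shock itself.

Put $\xi_0=D_z\Phi(a_0,z_0)$, which is nonzero because $q^+\ne q^-$. Both $\phi^\pm$ satisfy (2.1) at $(a_0,z_0)$ by continuity. Hence
$$(1,b_0^+)\cdot\xi_0=H(z_0,q^-)-H(z_0,q^+)-b_0^+\cdot(q^--q^+)<0.\tag{3.1}$$
Indeed, concavity gives the weak inequality, and equality would force $b_0^-=b_0^+$. Likewise $(1,b_0^-)\cdot\xi_0>0$. Fix $\varrho>0$ and a compact neighborhood $\mathcal B$ of $\{b_0^+,b_0^-\}$ such that
$$(1,\beta)\cdot\xi\ne0\qquad\text{for }\beta\in\mathcal B,\ |\xi-\xi_0|\le2\varrho.\tag{3.2}$$

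Choose small balls $A_0\ni a_0$ and $O\ni z_0$, compactly contained in the neighborhood of Definition 1. We require that on $A_0\times O$ the fields $b^\pm=D_qH(z,D_x\phi^\pm)$ are Lipschitz with values in $\mathcal B$, and that $|D_z\Phi-\xi_0|\le\varrho/4$. In particular,
$$|\{z\in O:|\Phi(a,z)|\le s\}|\le Cs.\tag{3.3}$$

Take $\zeta\in C_c^\infty(O;[0,1])$ equal to $1$ near $z_0$. Take a Schwartz function $\kappa$ whose Fourier transform is real, is supported in $B(\xi_0,2\varrho)$, and equals $1$ on $B(\xi_0,\varrho)$. Define
$$P_\ell v=\kappa_\ell*(\zeta v).$$
This filter does not depend on $a$, so it does not increase the size of an operator.

**Proposition 1.** *There are $K_0$ and $C$ such that, if $h\le\varepsilon$, $K_0\varepsilon\le\ell\le1/K_0$ and $\mathcal E(v)\le\varepsilon$, then for every $a\in A_0$,*
$$\|P_\ell v_a\|_2^2\le C(\ell^3+\ell\varepsilon\delta_a),\qquad \delta_a:=\int_Q(F_h[v_a])_-\,dz.$$

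*Proof.* Write $V=V_a$, $w=v_a-V$ and $\omega=\zeta w$. Let $b=b^\pm$ on $O\cap\{\pm\Phi<0\}$ and $b=b_0^+$ elsewhere. By (3.3),
$$\|b(\cdot+y)-b\|_1\le C|y|\qquad(y\in\mathbb R^D).\tag{3.4}$$
Set $\mathcal M=\partial_t+b\cdot\nabla^h+Nh\Delta^h$.

*Step 1: the error almost solves a linear equation.* Concavity of $H$ and (2.1) give, almost everywhere in $O$,
$$F_h[v_a]\le\mathcal Mw+e,\qquad e=b\cdot(\nabla^hV-D_xV)+Nh\Delta^hV.$$
The function $e$ is bounded, and it is $O(h)$ where $|\Phi|>Ch$. Thus $\|e\|_{L^1(O)}\le Ch$.

The discrete product rule gives $\mathcal M\omega=\zeta\mathcal Mw+O(\varepsilon)$, with all terms supported in $O$. Hence $\|(\mathcal M\omega)_-\|_1\le C(\varepsilon+\delta_a)$. By (3.4), we also have
$$\int\mathcal M\omega=-\int\omega\,\nabla^h\!\cdot b=O(\varepsilon).$$
Together these yield
$$\|\mathcal M\omega\|_1\le C(\varepsilon+\delta_a).\tag{3.5}$$

*Step 2: inversion on the support of the filter.* Let $\mathcal M_\beta$ denote $\mathcal M$ with the constant drift $\beta\in\mathcal B$. Its symbol at the frequency $\xi/\ell$ is $\sigma_\beta(\xi)/\ell$, where, with $\vartheta=h/\ell\le1/K_0$,
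$$\sigma_\beta(\xi)=i\xi_t+i\sum_j\beta_j\frac{\sin\vartheta\xi_j}{\vartheta}-2N\sum_j\frac{1-\cos\vartheta\xi_j}{\vartheta}.$$
For large $K_0$, (3.2) shows that $|\sigma_\beta|\ge c$ on the support of $\hat\kappa$. All derivatives of $\sigma_\beta$ are uniformly bounded there. The kernels defined by $\widehat{\kappa^\beta}=\hat\kappa/\sigma_\beta$ therefore satisfy
$$|\kappa^\beta|+|D\kappa^\beta|\le\Gamma:=C(1+|\cdot|)^{-D-2},\qquad P_\ell w=\ell\,\kappa_\ell^\beta*\mathcal M_\beta\omega.$$

At the point $z$ choose $\beta=b(z)$, and write
$$\mathcal M_{b(z)}\omega(y)=\mathcal M\omega(y)+(b(z)-b(y))\cdot\nabla^h\omega(y).$$
Summing by parts in the second term and using $|\omega|\le\varepsilon$, we get
$$|P_\ell w(z)|\le C\ell\int\Gamma_\ell(z-y)\Big[|\mathcal M\omega(y)|+\varepsilon\frac{|b(z)-b(y)|}{\ell}+\varepsilon\sum_{j,\pm}\frac{|b(y\pm he_j)-b(y)|}{h}\Big]dy.$$
By (3.4) and (3.5), $\|P_\ell w\|_1\le C\ell(\varepsilon+\delta_a)$. Since $\|P_\ell w\|_\infty\le C\varepsilon$, it follows that $\|P_\ell w\|_2^2\le C\ell\varepsilon(\varepsilon+\delta_a)$.

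*Step 3: the exact solution.* The function $\zeta V$ is Lipschitz and its Hessian is a finite measure, uniformly in $a$. All moments of $\kappa$ vanish. Hence $\|P_\ell V\|_\infty\le C\ell$ and $\|P_\ell V\|_1\le C\ell^2$, so $\|P_\ell V\|_2^2\le C\ell^3$. Adding the estimate of Step 2 proves the claim. ∎

**Theorem 3** (Size, error and residual). *Suppose that the family has a shock of rank $k$. There are $c,\varepsilon_0>0$ with the following property. If $h\le\varepsilon\le\varepsilon_0$ and $\delta\ge\varepsilon$, then every operator with $\mathcal E(v)\le\varepsilon$ and $\mathcal R_1(v)\le\delta$ has size*
$$p\ge c\,\varepsilon^{1-k}\delta^{-1}.$$

*Proof.* Let $\ell=K\varepsilon$, with $K\ge K_0$ to be fixed. Take smooth nonnegative bumps $\chi$ near $(a_0,z_0)$ and $\psi$ near $1$, positive at those points. We choose their supports small, with $\zeta=1$ on the support of $\chi$. Put
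$$\mathcal K(a,z)=\chi(a,z)\iint\psi(r)\psi(s)\,e^{irs\Phi(a,z)/\ell}\,dr\,ds.$$
We establish four properties of this kernel.

(a) $\|\mathcal K\|_{\rm op}\le C\ell^{(k+1)/2}$. At $(1,a_0;1,z_0)$, the mixed Hessian of $rs\Phi$ in $(r,a)$ and $(s,z)$ is the matrix of Definition 1. Choose a nonsingular minor of order $k+1$, and apply Theorem 1 with the other variables frozen. These range over bounded sets, so the kernel $\chi\psi(r)\psi(s)e^{irs\Phi/\ell}$ obeys the stated bound. Testing it on functions that are constant in $r$ and $s$ on $\operatorname{supp}\psi$ gives (a).

(b) $\|\mathcal K\|_1\le C\ell$. The double integral is a Schwartz function of $\Phi/\ell$, so this follows from (3.3).

(c) $\|\kappa_\ell*\mathcal K-\mathcal K\|_2\le C\ell^3$, with convolution in $z$. On the supports we have $|rsD_z\Phi-\xi_0|\le\varrho/2$. For $|\xi-\xi_0|\ge\varrho$, repeated integration by parts therefore bounds the Fourier transform of $\mathcal K(a,\cdot)$ at $\xi/\ell$ by $C_n(\ell/|\xi-\xi_0|)^n$, for every $n$. Plancherel's theorem gives (c).

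(d) $|\langle V,\mathcal K\rangle|\ge c\ell^2$ for small $\ell$. Write $V=\phi^-+\min\{\Phi,0\}$ and use $y=\Phi$ as a coordinate. There are $\mu_0,\mu_1\in C_c^\infty(\mathbb R)$, with $\mu_1(0)>0$, such that
$$\iint\chi Ve^{-i\lambda\Phi}=\int\big(\mu_0(y)+\min\{y,0\}\mu_1(y)\big)e^{-i\lambda y}dy=\frac{\mu_1(0)}{\lambda^2}+O(\lambda^{-3}).$$
Set $\lambda=rs/\ell$ and integrate against $\psi(r)\psi(s)$.

Now let $M(a,z)=P_\ell v_a(z)$ on $A_0\times\mathbb R^D$. This kernel has rank at most $p$. By (c), (b) and (d),
$$|\langle M,\mathcal K\rangle|\ge|\langle v,\mathcal K\rangle|-C\ell^3\ge c\ell^2-C\varepsilon\ell-C\ell^3\ge\tfrac c2\ell^2,$$
provided that $K$ is large and then $\varepsilon_0$ is small. Proposition 1 gives $\|M\|_2^2\le C\varepsilon^2\delta$. By (2.4) and (a), we conclude that $\varepsilon^4\le Cp\,\varepsilon^2\delta\,\varepsilon^{k+1}$. ∎

Only the negative part of the residual was used. The theorem therefore also applies to methods that bound $V$ from below by subsolutions of the scheme in a fixed linear space.

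The next proposition shows that Theorem 3 is sharp at $\delta=\varepsilon$, and that it is the residual which forces this size.

**Proposition 2.** *Let $\varepsilon\in(0,1)$.*

1. *If $\sup_a\|V_a^h-V_a\|_{L^\infty(Q)}\le\varepsilon/2$, there is a continuous operator of size at most $C\varepsilon^{-m}$ with $\mathcal E\le\varepsilon$ and $\mathcal R_2\le\varepsilon$.*
2. *If the $V_a$ are uniformly Lipschitz and uniformly semiconcave on $Q$, and $h\le c\varepsilon$, there is a continuous operator of size at most $C\varepsilon^{-(d+1)}$ with $\mathcal E\le\varepsilon$ and $\mathcal R_1\le\varepsilon$.*
3. *If $g_a(x)$ is concave in $a_1$, for instance affine in $a$, there is a continuous operator of size at most $C\varepsilon^{-m+1/3}$ with $\mathcal E\le\varepsilon$.*

*Proof.* (1) Divide $A$ into cubes of side comparable to $c\varepsilon$, with centers $a_j$, and take the $V_{a_j}^h$ as trunk functions. With the indicators of the cubes as branch functions, the residual vanishes. Replace the indicators by a continuous partition of unity that differs from them only near the faces. The error stays below $\varepsilon$. On the exceptional set the residual is bounded independently of the partition, and this set can be made arbitrarily small.

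(2) Extend the concave function $G=V_a-C|z|^2$ by $\max_{y\in Q}\{G(y)-C'|z-y|\}$, where $C'$ bounds its Lipschitz constant. Restore the quadratic, cut off outside a neighborhood of $Q$, and periodize. The result $\tilde V_a$ is uniformly Lipschitz, has a Hessian of bounded mass, and is continuous in $a$.

Let $v_a=\varphi_\ell*\tilde V_a$, where $\hat\varphi\in C_c^\infty$ is real and even and $\hat\varphi(0)=1$. This is a trigonometric polynomial with $O(\ell^{-D})$ frequencies. Over one period,
$$\|v_a-\tilde V_a\|_\infty+\|D_z(v_a-\tilde V_a)\|_1\le C\ell,\qquad\|D_z^2v_a\|_1\le C.$$
Since (2.1) holds almost everywhere, $\mathcal R_1\le C(\ell+h)$. Take $\ell=c\varepsilon$.

(3) As an infimum of concave functions, $V_a(z)$ is concave in $a_1$. It is also Lipschitz in $a$. Apply Theorem 2 in $a_1$ at each point of a $c\varepsilon$-net of the other parameters, and combine the results by a partition of unity. ∎

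**Corollary 1.** *Assume (A2) and a shock of rank $k$. If step $n$ of the algorithm of [4] has $\epsilon_{1,n},\epsilon_{2,n},\gamma_n\le\varepsilon$ on the whole family, then its DeepONet has $p\ge c(\varepsilon+\sqrt h)^{-k}$.*

*Proof.* By (2.3), comparison and (A2), both $\mathcal E(v_n)$ and $\mathcal R_1(v_n)$ are at most $C(\varepsilon+\sqrt h)$. If this is at most $\varepsilon_0$, apply Theorem 3. Otherwise the claim follows from $p\ge1$. ∎

### 3.2. The uniform residual

The lookup table in Proposition 2(1), with indicator branches, has $\mathcal R_\infty\le\varepsilon$. Its shock jumps from one stored position to the next. A continuous operator must carry the shock through all intermediate positions. We first bound the cost of doing so from above.

**Proposition 3.** *Let $m=1$ and let $g_a(x)$ be concave in $a$. For $\varepsilon\in(0,1)$ there is a continuous operator with $\mathcal R_\infty\le\varepsilon$ and*
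$$p\le C\big(dN/(\varepsilon h)\big)^{2/3},$$
*where $C$ depends only on the Lipschitz constant of $g_a$ in $a$.*

*Proof.* By comparison and concavity of $H$, the function $V_a^h(z)$ is concave in $a$, with the same Lipschitz bound as $g_a$. The same then holds for $\mathcal SV_a^h(z)$. Put $\eta=\varepsilon/(2\nu)$. Theorem 2 gives a space $Y$ of dimension at most $C\eta^{-2/3}$, and smooth $Y$-valued maps $\tilde g(x)$ and $Z(t,x)$ within $\eta$ of $g$ and $\mathcal SV^h$. Define the $Y$-valued function
$$v(t,x)=e^{-\nu(T-t)}\tilde g(x)+\int_t^T\nu e^{-\nu(t'-t)}Z(t',x)\,dt'.$$
By (2.2), $V^h$ satisfies the same formula with $g$ and $\mathcal SV^h$. Thus $|v-V^h|\le\eta$, and $|F_h[v]|=\nu|\mathcal Sv-Z|\le2\nu\eta$. A basis of $Y$ supplies the branch functions. ∎

At the tolerance $\varepsilon\asymp\sqrt h$, which matches (A2), this gives $p\le C/h$. We show that this is optimal up to logarithms for the problem
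$$d=m=T=1,\quad N=2,\quad U=[-2,2],\quad f=u,\quad L=u^2/2,\quad g_a(x)=-|x-a|.\tag{3.6}$$

For the rest of this subsection we use the time $s=1-t$ and work on the lattice $x\in h\mathbb Z$, with $h$ small. The function $E=-H$ is convex and $2$-Lipschitz, and $E(q)=q^2/2$ for $|q|\le2$. Set
$$\mathcal N[v]=-F_h[v]=\partial_sv+E(\nabla^hv)-2h\Delta^hv.$$
The functions $\phi^\pm=\mp(x-a)-s/2$ satisfy $\mathcal N[\phi^\pm]=0$, and $V_a=\min\{\phi^+,\phi^-\}$. For $|\beta|\le2$ we shall use the identity
$$-\beta\nabla^hZ+2h\Delta^hZ=\sum_\pm c_\pm\big(Z(x\pm h)-Z(x)\big),\qquad c_\pm=\frac{2\mp\beta/2}{h}\in\Big[\frac1h,\frac3h\Big].\tag{3.7}$$

**Proposition 4** (Soft minimum). *There is $K_1\ge2$ such that the following holds with $\theta=K_1h$. Let at most three functions $u^i$ satisfy*
$$\mathcal N[u^i]\le r,\qquad |u^i(s,x+h)-u^i(s,x)|\le2h,\qquad |\nabla^h(u^i-u^j)|\ge\tfrac12\quad(i\ne j).$$
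*Then $\underline u=-\theta\log\sum_ie^{-u^i/\theta}$ satisfies $\mathcal N[\underline u]\le r$.*

*Proof.* Let $\lambda_i=e^{(\underline u-u^i)/\theta}$ and $\Pi=\sum_{i<j}\lambda_i\lambda_j$. As a function of $(u^i)$, the soft minimum has gradient $(\lambda_i)$ and Hessian $O(\Pi/\theta)$. Increments of size at most $2h\le\theta$ change the weights by bounded factors. Hence $\nabla^h\underline u$ and $h\Delta^h\underline u$ differ from the corresponding $\lambda$-averages by $O(\Pi/K_1)$. Since $E$ is quadratic on $[-2,2]$,
$$\mathcal N[\underline u]\le r-\tfrac12\sum_{i<j}\lambda_i\lambda_j|\nabla^h(u^i-u^j)|^2+C\Pi/K_1\le r$$
for large $K_1$. ∎

Applying this to $\phi^\pm$ and using comparison, we find
$$V_a-\theta\log2\le V_a^h\le V_a.\tag{3.8}$$

The next result is the main step. A tolerance of order $\sqrt h$ may displace the shock by order $\sqrt h$, but the shock keeps its width of order $h$.

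**Proposition 5** (Structure of approximate solutions). *There is $c_0>0$ such that the following holds for small $h$ and $\varepsilon=c_0\sqrt h$. Let $v$ grow at most linearly, and suppose that $r=\mathcal N[v]$ satisfies $|r|\le\varepsilon$ and that $|v(0,\cdot)-g_a|\le\varepsilon$. Let $v^\pm=\phi^\pm+w^\pm$ solve $\mathcal N[v^\pm]=r$ with $w^\pm(0,\cdot)=v(0,\cdot)-g_a$. Then $|w^\pm|\le2\varepsilon$ and, with $\alpha=C\sqrt\varepsilon\log(1/h)$ and $s_1=1/100$,*
$$|w^\pm(s,x+h)-w^\pm(s,x)|\le\alpha h\qquad(s\ge s_1),\tag{3.9}$$
$$0\le\min\{v^+,v^-\}-v\le\theta e^{-|v^+-v^-|/\theta}+2h^3\qquad(s\ge3/4).\tag{3.10}$$

*Proof.* Comparison gives $|w^\pm|\le2\varepsilon$, $v\le v^\pm$ and $|v-V_a^h|\le2\varepsilon$. The function $w=w^\pm$ solves
$$\partial_sw+G(\nabla^hw)-2h\Delta^hw=r,\qquad G(q)=E(q\mp1)-\tfrac12,\tag{3.11}$$
and $G(q)=\mp q+q^2/2$ for $|q|\le1$.

*Step 1: $|w(s,x+h)-w(s,x)|\le h$ for $s\ge s_1/2$.* On any time interval of length $s_1/2$, let $\lambda$ increase linearly from $K\varepsilon$ to $1-K\varepsilon$. Here $K$ is a large constant, and we set $c_0^2=1/(8K)$. For $\sigma=\pm1$ put
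$$\tilde w=w+2\varepsilon\in[0,4\varepsilon],\qquad Z(x)=\lambda\tilde w(x+\sigma h)-\tilde w(x).$$
Initially $Z\le4K\varepsilon^2=h/2$. With $q=\nabla^hw(x+\sigma h)$, (3.11) and (3.7) give
$$\partial_sZ\le\sum_\pm c_\pm\big(Z(x\pm h)-Z(x)\big)+C_1\varepsilon-J,\qquad J=\lambda G(q)-G(\lambda q)\ge0,$$
where $C_1$ does not depend on $K$.

Suppose that $Z(x)>h/2$. If also $Z(x+\sigma h)>0$, then $w(x+2\sigma h)-w(x)>h/2$, so $|q|>1/4$. In that case
$$J\ge\lambda(1-\lambda)\int_0^{1/4}\min\{y,\tfrac14-y\}\,dy\ge K\varepsilon/128.$$
If instead $Z(x+\sigma h)\le0$, then replacing $Z$ by $Z^*=(Z-h/2)_+$ increases the sum by at least $1/2$. For $K=128C_1$ and small $h$, both cases give
$$\partial_sZ^*\le\sum_\pm c_\pm\big(Z^*(x\pm h)-Z^*(x)\big).$$
This inequality also holds for almost every time at which $Z^*(x)=0$. Gronwall's lemma yields $Z^*\equiv0$. At the end of the interval we obtain $w(x+\sigma h)-w(x)\le h/2+4K\varepsilon^2=h$.

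*Step 2: proof of (3.9).* Let $s\ge s_1$ and $0<\tau\le s_1/2$. Let $W$ solve (3.11) with zero right side, starting from $w$ at time $s-\tau$. Then $|w-W|\le\varepsilon\tau$ at time $s$.

By Step 1 and comparison with translates, the increments of $W$ stay bounded by $h$. So $G$ is quadratic at $\nabla^hW$, and $X=\Delta^hW$ satisfies $|X|\le2/h$. Applying $\Delta^h$ to the equation gives
$$\partial_sX=\sum_\pm\Big[c_\pm\big(X(x\pm h)-X(x)\big)-\tfrac18\big(X(x\pm h)+X(x)\big)^2\Big].$$
The right side is nondecreasing in $X(x\pm h)$ while all values are at most $2/h$. Comparison with the solution of $y'=-y^2$ starting from $2/h$ gives $X(s,\cdot)\le1/\tau$. Thus, for $\rho\in h\mathbb N$,
$$w(s,x+\rho)-2w(s,x)+w(s,x-\rho)\le\rho^2/\tau+4\varepsilon\tau.$$
Take $\tau=\rho/\sqrt\varepsilon$ if this is at most $s_1/2$, and use $|w|\le2\varepsilon$ otherwise. In both cases the left side is at most $C\sqrt\varepsilon\rho$.

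The quotients $S(\rho)=(w(s,x+\sigma\rho)-w(s,x))/\rho$ therefore satisfy $S(\rho)\ge S(2\rho)-C\sqrt\varepsilon$. Doubling from $\rho=h$ until $\rho\ge1$ gives $S(h)\ge-\alpha$. This holds for all $x$ and both signs $\sigma$, which proves (3.9).

*Step 3: proof of (3.10).* Put $v^0=\frac12(v^++v^-)+\frac14(s-\frac12)$. For $s\ge s_1$, the slopes of $v^+,v^-,v^0$ are within $\alpha$ of $-1,1,0$, and
$$\mathcal N[v^0]=r+\tfrac14-\tfrac18|\nabla^h(v^+-v^-)|^2\le r.$$
By Proposition 4, the soft minimum $\underline v$ of these three functions satisfies $\mathcal N[\underline v]\le r$ for $s\ge s_1$.

We claim that $\underline v\le v+h^3$ at time $s_1$. For $|x-a|\le0.1$, (3.8) gives $v^0\le v$, because $\frac14(\frac12-s_1)>0.1$. Next, $v^+-v$ solves a linear equation with generator (3.7) and initial value $2(a-x)_+$. Hence
$$v^+-v\le2h\,e^{(a-x+6s)/h},$$
which is below $h^3$ for $s=s_1$ and $x-a\ge0.1$. The case $x-a\le-0.1$ is symmetric, and the claim follows.

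Comparison now gives $\underline v\le v+h^3$ for all $s\ge s_1$. For $s\ge3/4$ we have $v^0\ge\min\{v^+,v^-\}+1/16$, and (3.10) follows from $\log(1+y)\le y$. ∎

**Theorem 4** (Cost of a continuous branch). *Consider problem (3.6) with $h$ small. The least size of a continuous operator with $\mathcal R_\infty\le c_0\sqrt h$ satisfies*
$$\frac{c}{h\log^4(1/h)}\le p\le\frac Ch.$$

*Proof.* The upper bound is Proposition 3. For the lower bound we construct linear functionals that detect the position of the shock.

Let $s_0=7/8$, and let $\ell$ be the least multiple of $h$ exceeding $2\theta\log(1/h)$. Take the points $x_j=4j\ell$ in $[-\frac12,\frac12]$. Their number is $n\asymp1/\ell$. Let
$$I_j=\{|s-s_0|\le\ell,\ |x-x_j|\le2\ell\},\qquad\mathcal M_\pm=\partial_s\mp\nabla^h-2h\Delta^h.$$
Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. With time derivatives understood in the sense of distributions, define
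$$\Lambda_j(u)=\frac h\ell\sum_{x\in h\mathbb Z}\int\chi\Big(\frac{s-s_0}\ell\Big)\chi\Big(\frac{x-x_j}\ell\Big)\,\mathcal M_+\mathcal M_-u\,ds.$$
The operators $\mathcal M_\pm$ commute. Moving both of them, or just one, onto the cutoff gives
$$|\Lambda_j(u)|\le C\ell^{-1}\sup_{I_j}|u|,\qquad|\Lambda_j(u)|\le C\sup_{I_j}|\mathcal M_\pm u|.\tag{3.12}$$
Moreover, $\Lambda_j$ vanishes on affine functions. Since $\mathcal M_+\mathcal M_-=(\partial_s-2h\Delta^h)^2-(\nabla^h)^2$, summation gives $\Lambda_j(-|x-x_j|)=2\int\chi\ge2$.

Apply Proposition 5 to $v_a$. By (3.9) and (3.11), for $s\ge s_1$ the functions $w^\pm$ are $C\alpha$-Lipschitz in $(s,x)$, and
$$\mathcal M_\pm w^\pm=r-\tfrac12(\nabla^hw^\pm)^2=O(\alpha^2).$$
Hence
$$|\Lambda_j(v^\pm)|\le C\alpha^2.\tag{3.13}$$

At time $s_0$, the difference $v^+-v^-$ has slope $-2+O(\alpha)$. Choose a lattice point $y=y(a)$ where its absolute value is at most $2h$. Then $|y-a|\le C\varepsilon$. By (3.10), for $|s-s_0|\le\ell$ and $|x-y|\le4\ell$,
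$$v_a(s,x)=\text{const}-s/2-|x-y|+O(h+\alpha\ell).\tag{3.14}$$
The remainder is $o(\ell)$ as $h\to0$, uniformly in $a$.

Now consider the function
$$a\mapsto v_a(s_0,x_j+\ell)-v_a(s_0,x_j-\ell).$$
By (3.9) and (3.10), it equals $-2\ell+o(\ell)$ if $y(a)\le x_j-\ell$, and $2\ell+o(\ell)$ if $y(a)\ge x_j+\ell$. It thus has opposite signs at $a=\pm1$. Because the operator is continuous, it has a zero $a_j$. At this zero $|y(a_j)-x_j|<\ell$, and (3.14) improves this to $|y(a_j)-x_j|=o(\ell)$.

The matrix $M_{ij}=\Lambda_i(v_{a_j})$ has rank at most $p$. By (3.14) and (3.12), $1\le M_{jj}\le C$. For $i\ne j$, the branches of $v_{a_j}$ satisfy $|v^+-v^-|\ge\ell$ on $I_i$, with a constant sign. By (3.10), $v_{a_j}$ is within $Ch^3$ of one branch there. Thus (3.12) and (3.13) give $|M_{ij}|\le C\alpha^2$.

Finally, (2.4) with $\mathcal K$ the identity matrix yields
$$p\ge\frac{c\,n^2}{n+n^2\alpha^4}\ge\frac{c}{\ell+\alpha^4}\ge\frac{c}{h\log^4(1/h)}.\qquad∎$$

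By (2.3), the lower bound applies to any step of the algorithm of [4] for problem (3.6) at which $\epsilon_{1,n}+\gamma_n$ and $\epsilon_{2,n}$ are at most $c_0\sqrt h$.

## 4. Examples

### 4.1. State-independent problems and the vehicle

Let $f$ and $L$ depend only on $u$. Suppose that $H$ is smooth near two points $q^\pm$ at which its gradients $b_0^\pm$ differ. For $1\le k\le d+1$, put $m=k$ and $q_a=q^++(a_2,\dots,a_k,0,\dots,0)$, and define
$$\phi^+=a_1+q_a\cdot x+(T-t)H(q_a),\qquad\phi^-=q^-\cdot x+(T-t)H(q^-).$$
Choose an interior point $z_0=(t_0,x_0)$ of $Q$ at which these agree for $a=0$. Let $y^\pm=x_0+(T-t_0)b_0^\pm$, and take a smooth $\chi$ with values in $[0,1]$ that equals $1$ near $y^+$ and $0$ near $y^-$. Set
$$g_a=\chi\,\phi^+(a,T,\cdot)+(1-\chi)\,\phi^-(T,\cdot),$$
cut off smoothly outside a ball containing all states reachable from $Q$. This family is smooth, bounded and affine in $a$.

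On that ball $g_a$ dominates the minimum of the two affine functions, so $V_a\ge\min\{\phi^+,\phi^-\}$ on $Q$. Near $(0,z_0)$, the two constant optimal controls end near $y^\pm$ and give equality.

In the matrix of Definition 1, the row of $a_1$ is $(1,0)$. The rows of $a_2,\dots,a_k$ have independent $z$-parts $(-b^+_{0,j},e_j)$, $j<k$, all orthogonal to $(1,b_0^+)$. By (3.1), the $z$-part $\xi_0$ of the first row is not orthogonal to this vector. Hence the shock has rank $k$.

The vehicle of [4] has $d=2$ and $H(q)=-|q|$. It thus admits a smooth three-parameter family for which, when $h$ is small enough, error and root-mean-square residual $\varepsilon$ require $p\asymp\varepsilon^{-3}$. The error alone is attainable with $p=O(\varepsilon^{-8/3})$.

### 4.2. Quadratic cost with a compact control set

Problem (3.6) has a shock of rank one, since $\Phi=-2(x-a)$. At the tolerance $\varepsilon=c_0\sqrt h$, (3.8) and the results of Section 3 give the following sizes.

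| Requirement | Branch | Least size $p$ |
|---|---|---|
| $\mathcal E\le\varepsilon$ | continuous | $O(h^{-1/3})$ |
| $\mathcal E\le\varepsilon$ and $\mathcal R_2\le\varepsilon$ | continuous or measurable | $\asymp h^{-1/2}$ |
| $\mathcal R_\infty\le\varepsilon$ | measurable | $\asymp h^{-1/2}$ |
| $\mathcal R_\infty\le\varepsilon$ | continuous | $h^{-1}$, up to a factor $\log^4(1/h)$ |

In the last case, which is the setting of [4], the network needs nearly one trunk function for each interval of length $h$ that the shock crosses.

## 5. Conclusion

When the terminal functions move a shock, a small HJB residual requires a polynomially larger DeepONet than a small error. For a nondegenerate family with at most $d+1$ parameters, no trunk improves on the order of a lookup table in the mean-square loss. In the uniform loss, a continuous branch can need nearly the square of that size. The experiments of [4] have convex value functions, which have no shocks in the sense of Definition 1, so they do not encounter these obstructions.

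We have not determined the logarithmic factor in Theorem 4. The sharp size also remains open for the uniform loss with a continuous branch when $k\ge2$, and for the mean-square loss when $m>d+1$.
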